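# Global Convergence of Over-parameterized ReLU Nets at Subquadratic Width: Arbitrary Non-degenerate Inputs, Almost All Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** How wide must a two-layer ReLU network be for gradient descent to fit $n$ samples in $\mathbb R^d$, if we know only that no two inputs are nearly parallel? Published guarantees in this generality need width $n^4$ with independent Gaussian weights, or $n^2$ with a modified initialization. We prove that width $n^{3/2}\min\{d,n^{1/3}\}^{1/2}\le n^{5/3}$ suffices for almost all labelings of every such input set, up to powers of logarithms and of the inverse separation angle. The hidden weights are independent standard Gaussians and the output signs are balanced. Independent signs are also covered if the inputs have a bias coordinate or $d\le n^{2/3}$. For noisy labels the width depends on the kernel complexity of the noiseless signal only. The proof reveals the initialization one scale at a time, and hides the motion of each neuron in the part not yet revealed.

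**Keywords:** Over-parameterization, Global Convergence, Random Labels, Activation Matrix, Change of Measure

## 1 The Big Picture

### 1.1 The Random Label Puzzle

Zhang et al. (2017) replaced the labels of image datasets by random ones and found that gradient methods still fit them. Their inputs were highly structured and their labels were noise. A theory of this experiment should therefore allow worst-case inputs, while it may treat the labels as random.

### 1.2 Prior Art and Limitations

We consider the squared loss.

**(1) General inputs.** Du et al. (2019) proved convergence at width of order $n^6$. Song and Yang (2019) obtained $n^4$ and recorded Y. T. Lee's question whether nearly linear width suffices. The bound $n\|X\|^6$ of Oymak and Soltanolkotabi (2020) is also $n^4$ in the worst case. Munteanu et al. (2022) reached $n^2$ by duplicating neurons and rescaling the network.

**(2) Special inputs.** He (2022) states a cubic bound when $d\ge n$ and the data matrix has a large least singular value. Smaller widths are known for random inputs (Daniely, 2020; Nguyen, 2021) and nearly orthogonal inputs (Dana et al., 2025).

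**(3) Smooth activations.** Song et al. (2021) obtained subquadratic width under smoothness assumptions that exclude ReLU.

### 1.3 Reflections and Motivations

He (2022) studies the activation matrix and assumes that the inputs are separated by an angle $\theta^*$. His key observation is that a Gaussian neuron lies within distance $R$ of two activation boundaries with probability only $O(R^2/\sin\theta^*)$. This makes the activation matrix stable under movements of size about $n^{-1/2}$. He conjectures that non-degenerate data require $md\approx n^2/\sin\theta^*$ parameters at width $m$, and that depth lowers this to $n^{3/2}/\sin\theta^*$.

To fit $n$ random labels, however, a neuron may have to move by $\sqrt{n/m}$. This is below $n^{-1/2}$ only when $m\ge n^2$. We therefore ask:

1. *Can convergence be proved after the neurons have left this stability region?*
2. *Which property of the labels determines the width?*

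### 1.4 Contributions and Key Intuitions

**Main Contributions.** We prove linear convergence at subquadratic width with no assumption on the inputs other than $\theta^*$. The labels enter through one number, the kernel complexity of their mean. We do not determine the optimal width, and for adversarial labels our bound is quadratic.

**Key Intuitions.**

1. *A moved neuron can still look Gaussian.* Resolving a neuron's activation pattern from scale $2\epsilon$ to scale $\epsilon$ changes its predicted path by about $\sqrt{\epsilon n/m}$. Gaussian noise of size $\epsilon$ hides this change whenever $\epsilon\gg n/m$. We therefore need stability only within distance $n/m$ of a moving reference. The condition $n/m\ll n^{-1/2}$ gives the exponent $3/2$.
2. *Few activation patterns occur near a Gaussian point.* Random labels therefore cancel for all nearby patterns at once. This keeps the true neuron close to the reference.

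### 1.5 Main Mathematical Tools

We use Hoeffding's inequality and four standard facts.

- **(T1)** (Tropp, 2015). If $Y_r$ are independent centered symmetric $n\times n$ matrices with $\|Y_r\|\le B$ and $\|\sum\mathbb EY_r^2\|\le v$, then $\mathbb P(\|\sum Y_r\|\ge x)\le 2n\exp(-x^2/(2v+2Bx/3))$.
- **(T2)** (Bernstein; Boucheron et al., 2013, Ch. 2). If $S_1,\dots,S_m$ are independent and centered with $\mathbb E|S_r|^j\le j!\,v^2B^{j-2}$ for all $j\ge2$, then $\|m^{-1/2}\sum S_r\|_{L^p}\le C(\sqrt p\,v+pB/\sqrt m)$ for $p\ge2$.
- **(T3)** (Boucheron et al., 2013, Chs. 3 and 5). A $K$-Lipschitz function $g$ of a standard Gaussian vector has variance at most $\mathbb E\|\nabla g\|^2$ and is sub-Gaussian with parameter $K$.
- **(T4)** (Pajor, 1985). A family $\mathcal P\subset\{0,1\}^n$ shatters at least $|\mathcal P|$ sets of coordinates.

### 1.6 Roadmap of the Paper

Section 2 gives the model, Section 3 the results and Section 4 the proofs. Section 5 lists what remains open.

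## 2 Problem Formulation

### 2.1 Network Architecture and Model Setup

Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ have unit columns, with $n\ge2$, and put $G=X^\top X$. Define $\theta^*\in[0,\pi/2]$ by $\cos\theta^*=\max_{i\ne j}|G_{ij}|$ and assume $\theta^*>0$. The labels $y_i\in[-1,1]$ are independent random variables, possibly constant.

With $\phi(z)=\max\{z,0\}$ and $W=(w_1,\dots,w_m)$, the outputs and the loss are
$$f(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(X^\top w_r),\qquad \mathcal L(W)=\tfrac12\|y-f(W)\|^2 .$$
The signs $a_r\in\{\pm1\}$ are fixed. The columns of $W_0$ are independent $\mathcal N(0,I_d)$ vectors, independent of $y$.

Let $\psi(z)=\mathbb 1\{z\ge0\}$ and $D(w)=\operatorname{diag}\psi(X^\top w)$. The *force* of $b\in\mathbb R^n$ on a neuron is $F_b(w)=XD(w)b$. The Jacobian $J(W)$ is defined by letting column $r$ of $J(W)^\top b$ be $a_rF_b(w_r)/\sqrt m$. Thus $\|J(W)\|^2\le n$. Gradient descent is
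$$W_{t+1}=W_t+\eta J(W_t)^\top u_t,\qquad u_t=y-f(W_t).$$
For any $W,W'$ we have $f(W')-f(W)=J[W,W'](W'-W)$, where $J[W,W']$ is the average of $J$ over the segment between them.

The tangent kernel is $H=\mathbb E[D(w)GD(w)]$ for $w\sim\mathcal N(0,I_d)$. Write $\|b\|_H^2=b^\top Hb=\mathbb E\|F_b(w)\|^2$ and $\|b\|_*^2=b^\top H^{-1}b$.

| Symbol | Definition | Meaning |
|---|---|---|
| $\lambda_0$ | $\lambda_{\min}(H)$ | convergence rate |
| $d_*$ | $\min\{d,n^{1/3}\}$ | truncated dimension |
| $\bar a$ | $\sum_ra_r/\sqrt{2\pi m}$ | mean initial output |
| $\mathcal R$ | $\Vert\mathbb Ey-\bar a\mathbf 1\Vert_*^2$ | complexity of $\mathbb Eu_0$ |
| $\ell$ | $\log\big(nm/(\eta\delta\sin\theta^*)\big)$ | logarithmic factor |
| $L$ | $\ell/\sin\theta^*$ | factor hidden by $\lesssim$ |

Table 1: Main parameters. The failure probability is $\delta\in(0,1/2]$.

### 2.2 Notations

The letters $c,C$ denote positive absolute constants, and $x\lesssim x'$ means $x\le L^Cx'$. The symbol $\circ$ is the entrywise product. The set $\mathcal D$ consists of the powers of two in $[1/m,1]$.

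An estimate is *likely* if, for any prescribed constant $A$, its constants can be chosen so that it fails with probability at most $e^{-A\ell}$. We intersect only $e^{O(\ell)}$ likely events, so one choice of $A$ makes the total failure probability at most $\delta$.

## 3 Theoretical Guarantees and Implications

**Theorem 1 (Training Loss Dynamics).** *There is an absolute constant $C_0$ with the following property. Suppose $0<\eta\le1/n$, $|\sum_ra_r|\le\ell\sqrt m$, and*
$$m\ \ge\ L^{C_0}\big(n^{3/2}\sqrt{d_*}+n\mathcal R\big).$$
*Then with probability at least $1-\delta$ over $y$ and $W_0$, for every $t\ge0$,*
$$J(W_t)J(W_t)^\top\succeq0.8\,H,\qquad \mathcal L(W_{t+1})\le(1-\eta\lambda_0/2)\,\mathcal L(W_t).$$

**Remark.** Arora et al. (2019) introduced the complexity $y^\top H^{-1}y$, which is of order at least $n$ for random signs. Theorem 1 evaluates it on $\mathbb Ey$ instead. With balanced output signs, a signal of kernel norm at most $n^{1/4}$ plus independent bounded noise costs no more than pure noise. Since $\mathcal R\lesssim n$ always, quadratic width covers all labels.

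**Theorem 2 (Convergence Guarantee for Almost All Labelings).** *Let $\eta=1/n$ and $m\ge L^{C}n^{3/2}\sqrt{d_*}$, with $C$ large enough. Assume one of the following:*

- *(A) half of the signs $a_r$ are $+1$;*
- *(B) the signs are independent and uniform, and $d\le n^{2/3}$;*
- *(C) the signs are independent and uniform, and all inputs have the same first coordinate, of size at least $n^{-1/4}$.*

*Then for all but $\delta2^n$ labelings $y\in\{\pm1\}^n$, with probability at least $1-\delta$ over the initialization,*
$$\mathcal L(W_t)\le\Big(1-\frac{c\sin\theta^*}{n\sqrt{\log 2n}}\Big)^t\mathcal L(W_0)\qquad\text{for all }t\ge0 .$$

| Reference | Width | Labels | Further conditions |
|---|---|---|---|
| Du et al. (2019) | $n^6$ | all | none |
| Song and Yang (2019) | $n^4$ | all | none |
| Oymak and Soltanolkotabi (2020) | $n\Vert X\Vert^6\le n^4$ | all | balanced signs |
| He (2022) | $n^3$ | all | $d\ge n$, $\sigma_{\min}(X)\ge1/\mathrm{polylog}\,n$ |
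| Munteanu et al. (2022) | $n^2$ | all | duplicated neurons, rescaling |
| **Theorem 2** | $n^{3/2}\sqrt{d_*}\le n^{5/3}$ | almost all | (A), (B) or (C) |

Table 2: Sufficient widths, omitting logarithms and the dependence on $\lambda_0$, $\theta^*$ and $\delta$.

We note three consequences, taking $\theta^*$ constant.

1. *No spectral assumption is needed.* The inputs may be linearly dependent, and $\|X\|^2$ may be of order $n$. For small $\|X\|$, the bound of Oymak and Soltanolkotabi remains better.
2. *Typical labels need fewer parameters than He conjectured.* If $d\le n^{1/3-\varepsilon}$, then $md=\widetilde O((nd)^{3/2})=o(n^2)$ parameters suffice. In polylogarithmic dimension, two layers attain the count $n^{3/2}$ that he conjectured for deep networks.
3. *In dimension $d=\Theta(\log n)$, the optimal width exponent lies in $[1,3/2]$.* Realizing half of all sign patterns requires VC dimension $\Omega(n)$. The VC dimension is $O(md\log(md))$ (Bartlett et al., 2019), so $m=\widetilde\Omega(n)$ is necessary.

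## 4 Convergence Analysis: A Moving Gaussian Reference

### 4.1 High-Level Proof Strategy and Roadmap

**Step 1** derives Gaussian estimates from the angle $\theta^*$ (Section 4.2).

**Step 2** shows that they survive small adapted shifts (Section 4.3).

**Step 3** bounds the force of a random residual (Sections 4.4 and 4.5).

**Step 4** builds a reference path from such shifts and shows that gradient descent follows it (Sections 4.6 and 4.7).

Throughout, put
$$\rho=\sqrt{n/m},\quad \Lambda=(\sqrt{nd_*}+\mathcal R)^{1/2},\quad T=\lceil 8\ell/(\eta\lambda_0)\rceil,\quad \sigma_t=1+(\eta(t+1))^{-1/2}.$$
The width condition gives
$$\rho n^{1/4}\le\rho\Lambda\le L^{-C_0/2}.\tag{1}$$
We choose $C_0$ last, and no other constant depends on it. So any quantity $\lesssim\rho\Lambda$ can be made smaller than any fixed negative power of $L$. Lemma 3(i) below implies $\|b\|_*\lesssim\|b\|\lesssim\|b\|_H$, $\eta T\lesssim1$, $\eta\sum_{t\le T}\sigma_t\lesssim1$ and $T\le e^\ell$.

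### 4.2 From Angles to Gaussian Estimates

**Lemma 3 (Angular Estimates).** *Let $w\sim\mathcal N(0,I_d)$.*

*(i) $H\succeq G/4$ and $\lambda_0\ge c\sin\theta^*/\sqrt{\log2n}$.*

*(ii) Write $w=B+B'$ with independent centered Gaussians $B,B'$, where $B'\sim\mathcal N(0,\epsilon^2I_d)$ and $0<\epsilon<1$. Then*
$$\mathbb E\|F_b(w)-F_b(B)\|^2\lesssim\epsilon^2\|b\|_H^2+\epsilon\|b\|^2 .$$

*(iii) For $0<\tau\le1$ there is a decomposition $\mathbb 1_{[-\tau,\tau]}=\chi^\flat_\tau+\chi^\sharp_\tau$ with $\|\chi^\flat_\tau\|_\infty\lesssim\tau$ and*
$$\mathbb E\big[\chi^\sharp_\tau(X^\top w)\chi^\sharp_\tau(X^\top w)^\top\big]\preceq2\tau I .$$

**Remark.** Part (i) is known; see Becchetti et al. (2026) and the work of Song cited there. Part (iii) is a spectral counterpart of He's two-boundary estimate.

**Proof.** Standard normals $Z,Z'$ with correlation $\varrho$ satisfy
$$\mathbb E\psi(Z)\psi(Z')=\tfrac14+\tfrac{1}{2\pi}\arcsin\varrho=\sum_{k\ge0}\mu_k\varrho^k,$$
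where $\mu_k\ge0$, $\mu_0=1/4$, and $\mu_k\asymp k^{-3/2}$ for odd $k$. Hence $H=\sum_k\mu_kG^{\circ(k+1)}$, a sum of positive semidefinite matrices. For $k\ge k_0=\lceil2\log(2n)/\sin^2\theta^*\rceil$, Gershgorin's theorem gives $\frac12I\preceq G^{\circ k}\preceq\frac32I$. Since $\sum_{k\ge k_0}\mu_k\ge ck_0^{-1/2}$, part (i) follows.

With $\varrho=\sqrt{1-\epsilon^2}$, the left side of (ii) equals $2\sum_k\mu_k(1-\varrho^k)\,b^\top G^{\circ(k+1)}b$. For $k<k_0$ use $1-\varrho^k\le k_0\epsilon^2$. For the other terms use $\sum_k\mu_k(1-\varrho^k)=\arccos(\varrho)/2\pi\le\epsilon$.

For (iii), let $\chi_\tau^\flat$ be the part of $\mathbb 1_{[-\tau,\tau]}$ with Fourier frequencies $|\xi|\le\Omega=C\sqrt\ell/\sin\theta^*$. The Fourier transform of the indicator is bounded by $2\tau$, so $|\chi^\flat_\tau|\le\tau\Omega$. By Plancherel's theorem, the diagonal entries of the matrix are at most $\tau$. For $i\ne j$ we have $\|\xi x_i+\xi'x_j\|^2\ge\frac12\sin^2\theta^*(\xi^2+\xi'^2)$. So Plancherel's theorem in $\mathbb R^2$ bounds each off-diagonal entry in absolute value by
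$$\tau^2\Big(\int_{|\xi|>\Omega}e^{-\xi^2\sin^2\theta^*/4}d\xi\Big)^2\le\tau^2/n .$$
Gershgorin's theorem completes the proof. ∎

Define $N(w,\tau)=\#\{j:|x_j^\top w|\le\tau\}$ and $N^\sharp(w)=\sum_{\tau\in\mathcal D}|\mathbf 1^\top\chi_\tau^\sharp(X^\top w)|$. For every $w$ and every $\tau\ge1/m$,
$$N(w,\tau)\lesssim n\tau+N^\sharp(w),\qquad N^\sharp(w)\lesssim n.\tag{2}$$

### 4.3 Hiding Motion in the Initialization

Let $q$ be the least integer with $2^{-q}\le n^{-1/2}$. Put $\epsilon_k=2^{-k}$ for $0\le k\le q$, and $\epsilon_{q+1}=0$. By (1), $\rho^2\le\epsilon_q$.

Take independent $\gamma_{r,k}\sim\mathcal N(0,(\epsilon_{k-1}^2-\epsilon_k^2)I_d)$ for $1\le k\le q+1$. Put $B_{r,k}=\sum_{i\le k}\gamma_{r,i}$, and realize the initial weights as $w_r=B_{r,q+1}$. Let $\mathcal F_k$ be generated by $y$ and all $\gamma_{r,i}$ with $i\le k$.

An *admissible path* is an array of the form
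$$V_{r,1}=B_{r,1},\qquad V_{r,k+1}=V_{r,k}+h_{r,k}+\gamma_{r,k+1}\quad(1\le k\le q),$$
where $h_{r,k}$ is $\mathcal F_k$-measurable and $\|h_{r,k}\|\le\beta_k\epsilon_k$. The $\beta_k$ are deterministic and satisfy $\sum_k\beta_k\le c_0/\sqrt\ell$, for a small absolute constant $c_0$. Set $\beta_0=0$.

**Lemma 4 (Transfer Principle).** *Fix an admissible path.*

*(i) Fix $r$. Suppose a property of $y$, $(\gamma_{r',k})_{r'\ne r,\,k}$ and $(B_{r,k})_k$ fails with probability $p$. With $(V_{r,k})_k$ in place of $(B_{r,k})_k$, it fails with probability at most $2\sqrt p$.*

*(ii) Let $\Theta(B_1,\dots,B_{q+1})$ be a positive semidefinite $n\times n$ matrix function of one neuron, with $\|\Theta\|\lesssim n$. Put $\Theta_k=\mathbb E[\Theta\mid B_1,\dots,B_k]$ and $S_k=\frac1m\sum_r\Theta_k(V_{r,1},\dots,V_{r,k})$. It is likely that $S_k\preceq2\,\mathbb E\Theta+L^C\rho^2I$ for all $k\le q+1$.*

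*(iii) If $\beta_k\lesssim\rho/\sqrt{\epsilon_k}$ for all $k$, it is likely that*
$$\pm\Big(\frac1m\sum_rD(V_{r,q+1})\,G\,D(V_{r,q+1})-H\Big)\preceq L^C\rho H .$$

**Remark.** Part (i) is a discrete form of the Cameron–Martin–Girsanov formula. In all three parts the shifts may depend on the labels and on the other neurons.

**Proof.** Given $\mathcal F_k$, the law of $h_{r,k}+\gamma_{r,k+1}$ has density $Q=e^{\vartheta Z-\vartheta^2/2}$ relative to the law of $\gamma_{r,k+1}$. Here $Z$ is standard normal and $0\le\vartheta\le2\beta_k$. Thus $\mathbb EQ=1$ and $\mathbb EQ^2\le e^{4\beta_k^2}$. Splitting at $|Z|=C\sqrt\ell$ gives
$$\mathbb E\big(|Q-1|-C\sqrt\ell\,\beta_k\big)_+\le1/m.\tag{3}$$

(i) Condition on $y$ and the other neurons. The variables $\gamma_{r,1},\dots,\gamma_{r,k}$ can be recovered recursively from $V_{r,1},\dots,V_{r,k}$. So the density of $(V_{r,k})_k$ relative to $(B_{r,k})_k$ is a product of the conditional densities $Q$. Its second moment is at most $e^{4\sum\beta_k^2}\le4$. Apply Cauchy–Schwarz.

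(ii) Given $\mathcal F_k$, the summands of $S_{k+1}$ are independent. Put $\bar S_k=\mathbb E[S_{k+1}\mid\mathcal F_k]$ and fix $\nu\in(0,1]$. Apply (T1) after conjugating by $(\bar S_k+L^C\nu^{-2}\rho^2I)^{-1/2}$. It is then likely that
$$\pm(S_{k+1}-\bar S_k)\preceq\nu\bar S_k+L^C\nu^{-1}\rho^2I.\tag{4}$$
Let $\mathbb E_r$ denote expectation over an unshifted neuron whose first $k$ values equal $V_{r,1},\dots,V_{r,k}$. Then
$$\bar S_k-S_k=\frac1m\sum_r\mathbb E_r[(Q-1)\Theta].\tag{5}$$
By (3), $\bar S_k\preceq(1+C\sqrt\ell\beta_k)S_k+L^C\rho^2I$. Take $\nu=1/(10q+10)$ and iterate from $S_0=\mathbb E\Theta$.

(iii) Take $\Theta=D(w)GD(w)$ with $w=B_{q+1}$. Then $S_0=H$, and (ii) gives $S_k,\bar S_k\preceq4H$. Fix $1\le k\le q$ and let $S_k'$ be the average in (ii) for
$$\Theta^{(k)}=(D(w)-D(B_k))\,G\,(D(w)-D(B_k)).$$
By (ii) and Lemma 3(ii), $S_k'\preceq L^C\epsilon_kH$.

Since $\mathbb E_r(Q-1)=0$, we may subtract $\|F_b(B_k)\|^2$ from $b^\top\Theta b=\|F_b(w)\|^2$ in (5). The difference satisfies
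$$\big|\|F_b(w)\|^2-\|F_b(B_k)\|^2\big|\le\sqrt{\epsilon_k}\,b^\top\Theta b+2\epsilon_k^{-1/2}\,b^\top\Theta^{(k)}b .$$
Hence
$$\pm(\bar S_k-S_k)\preceq C\sqrt\ell\beta_k\big(\sqrt{\epsilon_k}S_k+2\epsilon_k^{-1/2}S_k'\big)+L^C\rho^2I\preceq L^C\rho H.$$
Add (4) with $\nu=\rho$ and sum over $k$, noting that $\bar S_0=S_0$. ∎

### 4.4 Counting Activation Patterns Near a Gaussian Point

Let $\mathcal P(w,\tau)=\{\psi(X^\top w'):\|w'-w\|\le\tau\}$.

**Lemma 5 (Local Packing Bound).** *For $w\sim\mathcal N(0,I_d)$ the following is likely. For all $\tau\in\mathcal D$ and $1\le h\le n$, any $K$ patterns in $\mathcal P(w,\tau)$ with pairwise Hamming distances at least $h$ satisfy*
$$\log K\le C\ell+C\min\{(n\tau/h)^2,\ (n\tau)^{2/3},\ d\ell\}.$$

**Remark.** The subsampling step follows Dudley (1978).

**Proof.** Suppose $\mathcal P(w,\tau)$ shatters a set $S$ of size $k\ge1$. For any $b\in\mathbb R^S$, some $w'$ in the ball has $x_j^\top w'<0$ when $b_j>0$, and $x_j^\top w'\ge0$ for the other $j\in S$. So $\sum_jb_jx_j^\top w'\le0$, with strict inequality if some $b_j>0$.

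It follows that $(x_j)_{j\in S}$ is linearly independent. It also follows that no hyperplane strictly separates the origin from the compact convex set $\{(x_j^\top w')_{j\in S}:\|w'-w\|\le\tau\}$. So this set contains the origin, and the projection of $w$ onto the span of these inputs has norm at most $\tau$. That event has probability at most $(e\tau^2/k)^{k/2}$.

Let $I\subset[n]$ contain each index independently with probability $p$. By (T4),
$$\mathbb E_w\mathbb E_I\,\#\big(\mathcal P(w,\tau)|_I\big)\le1+\sum_{k\ge1}\Big(\frac{e^{3/2}np\tau}{k^{3/2}}\Big)^k\le e^{C(np\tau)^{2/3}} .$$
By Markov's inequality, it is likely that $\mathbb E_I\#(\mathcal P(w,\tau)|_I)\le e^{C(np\tau)^{2/3}+C\ell}$ for all $\tau,p\in\mathcal D$. The case $p=1$ gives the second bound. Shattered sets have size at most $d$, which gives the third.

For the first bound let $K\ge2$. Take the least $p\in\mathcal D$ with $p\ge\min\{1,3h^{-1}\log K\}$. The $K$ patterns remain distinct on $I$ with probability at least $1/2$, because either $p=1$ or $K^2e^{-ph}\le1/2$. Therefore $\log K\le C(n\tau h^{-1}\log K)^{2/3}+C\ell$, which implies the claim. ∎

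### 4.5 Upper Bounding the Force of a Random Residual

The *ideal residual* and its coarse versions are
$$\bar u_t=(I-\eta H)^t(u_0-\mathbb Eu_0),\qquad \bar u_t^k=\mathbb E[\bar u_t\mid\mathcal F_k].$$
By (T3) it is likely that $\|u_0\|,\|\bar u_0\|\lesssim\sqrt n$. Diagonalizing $H$ then gives
$$\eta\sum_t\|\bar u_t\|_H^2\le\|\bar u_0\|^2\lesssim n.\tag{6}$$

**Lemma 6 (Force Bounds).** *There is $M=L^C$ with the following property. Fix $t$ and an admissible path. Put $P_{r,k}=F_{\bar u_t^k}(V_{r,k})$, $P_{r,0}=0$ and $\tilde w_r=V_{r,q+1}$. It is likely that, for all $r$:*

*(i) for $1\le k\le q+1$,*
$$\|P_{r,k}-P_{r,k-1}\|\le M\sigma_t\Big(\sqrt{n\epsilon_{k-1}}+\sqrt{N^\sharp(\tilde w_r)}\Big);$$

*(ii) whenever $\tau\in\mathcal D$ and $\|w'-\tilde w_r\|\le\tau$,*
$$\|F_{\bar u_t}(w')-F_{\bar u_t}(\tilde w_r)\|^2\lesssim\sigma_t^2\Big(N(\tilde w_r,\tau)+\min\{n\tau\sqrt d,\ (n\tau)^{4/3}\}\Big).$$

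**Proof.**

**Step 1: Removing one neuron.** Let $\hat u^k$ be $\bar u_t^k$ with the centered contribution of neuron $r$ deleted. By (T3) it is likely that $\|\bar u_t^k-\hat u^k\|\lesssim\rho$. Since $\|X(\zeta\circ b)\|\le\|\zeta\|\|b\|$ and $\rho^2\le\epsilon_q$, this difference is absorbed in both bounds. So it suffices to treat $\hat u^k$. By Lemma 4(i) we may then take $V_{r,k}=B_{r,k}$, which is independent of all the $\hat u^k$.

**Step 2: Moments.** For $b\in\mathbb R^n$ let $g(w)=b^\top\phi(X^\top w)$. This function has gradient $F_b$ and is $\sqrt n\|b\|$-Lipschitz. Consider
$$S=g-\mathbb Eg\qquad\text{or}\qquad S=\mathbb E[g\mid B_k]-\mathbb E[g\mid B_{k-1}].$$
By (T3), $\mathbb ES^2\le v^2$, where $v=\|b\|_H+\|b\|$ in the first case and $v=\epsilon_{k-1}(\|b\|_H+\|b\|)$ in the second. In both cases $S$ is sub-Gaussian with parameter $C\sqrt n\|b\|\le Cnv$. Splitting at $B=C\sqrt{n\ell}\,\|b\|$ gives $\mathbb E|S|^j\le Cj!\,v^2B^{j-2}$.

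Apply (T2) to the neurons and Hoeffding's inequality to the labels, with $(I-\eta H)^tb$ in place of $b$. We have $\|(I-\eta H)^tb\|_H\le(\eta(t+1))^{-1/2}\|b\|$, and conditional expectation contracts $L^p$. So for $2\le p\le\rho^{-2}$,
$$\|b^\top\hat u^k\|_{L^p}\lesssim\sigma_t\sqrt p\,\|b\|,\qquad \|b^\top(\hat u^k-\hat u^{k-1})\|_{L^p}\lesssim\sigma_t\,p\,(\epsilon_{k-1}+\rho)\|b\|.$$
For fixed $\zeta$, the matrix $X\operatorname{diag}\zeta$ has Frobenius norm $\|\zeta\|$. Summing over its rows by Minkowski's inequality in $L^{p/2}$ gives
$$\big\|\,\|X(\zeta\circ\hat u^k)\|\,\big\|_{L^p}\lesssim\sigma_t\sqrt p\,\|\zeta\|,\tag{7}$$
$$\big\|\,\|X(\zeta\circ(\hat u^k-\hat u^{k-1}))\|\,\big\|_{L^p}\lesssim\sigma_t\,p\,(\epsilon_{k-1}+\rho)\|\zeta\|.\tag{8}$$

**Step 3: Proof of (i).** Condition on neuron $r$ and use Markov's inequality with $p=C\ell$. The case $k=1$ is (7). For $k\ge2$ the difference to be bounded is
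$$X(\zeta\circ\hat u^k)+F_{\hat u^k-\hat u^{k-1}}(B_{r,k-1}),\qquad\zeta=\psi(X^\top B_{r,k})-\psi(X^\top B_{r,k-1}).$$
By (8), the second term has norm $\lesssim\sigma_t\sqrt{n\epsilon_{k-1}}$. It is likely that $|x_j^\top(\tilde w_r-B_{r,i})|\le C\sqrt\ell\,\epsilon_i$ for all $i,j$. Then $\|\zeta\|^2\le N(\tilde w_r,C\sqrt\ell\,\epsilon_{k-1})$, and (7) and (2) bound the first term.

**Step 4: Proof of (ii).** Condition on a value of $\tilde w_r$ satisfying Lemma 5, and put $N=N(\tilde w_r,\tau)$. Every pattern in $\mathcal P(\tilde w_r,\tau)$ is within Hamming distance $N$ of the pattern of $\tilde w_r$.

For each power of two $1\le h\le N$, choose a maximal subset $\mathcal P_h$ with pairwise distances at least $h$. Link each of its elements to a nearest element of $\mathcal P_{2h}$, or to the pattern of $\tilde w_r$ at the last level. Each pattern is then joined to that of $\tilde w_r$ by one link per level. Level $h$ has $|\mathcal P_h|$ links $\zeta$, each with $\|\zeta\|^2\le2h$.

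Apply (7) with $k=q+1$ and $p=\log|\mathcal P_h|+C\ell$. This is allowed, because $p\lesssim\min\{d,n^{2/3}\}\le\Lambda^2$ and so $p\le\rho^{-2}$ by (1). By a union bound, it is likely that every link at level $h$ satisfies
$$\|X(\zeta\circ\hat u^{q+1})\|^2\lesssim\sigma_t^2\,h\big(1+\min\{(n\tau/h)^2,(n\tau)^{2/3},d\}\big).$$
Now use $h\min\{x^2/h^2,z\}\le x\sqrt z$ and sum over the $O(\log n)$ levels. ∎

### 4.6 Constructing the Reference Path

For each $t\le T$ we define a path $V(t)$ by recursion on $k$. Suppose levels $1,\dots,k$ are defined for all $t$, and let $P_{r,k}(t)=F_{\bar u_t^k}(V_{r,k}(t))$. Let $v_{r,k}(t)$ be the projection of $P_{r,k}(t)-P_{r,k-1}(t)$ onto the ball of radius $M\sigma_t\sqrt{n\epsilon_{k-1}}$. Set
$$h_{r,k}(t)=\frac{\eta a_r}{\sqrt m}\sum_{t'<t}v_{r,k}(t').$$
This shift is $\mathcal F_k$-measurable and has norm $\lesssim\rho\sqrt{\epsilon_k}$. So $\beta_k\lesssim\rho/\sqrt{\epsilon_k}$, and $V(t)$ is admissible by (1).

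Let $\tilde W_t$ have columns $\tilde w_r=V_{r,q+1}(t)$, so that $\tilde W_0=W_0$. Put $\tilde J_t=J(\tilde W_t)$. Let $U_t$ have columns $a_rm^{-1/2}\sum_{k\le q}v_{r,k}(t)$, so that $\tilde W_{t+1}=\tilde W_t+\eta U_t$.

**Lemma 7 (Properties of the Reference).** *It is likely that the following hold for all $t\le T$.*

*(a) $\pm(\tilde J_t\tilde J_t^\top-H)\preceq L^C\rho H$, and $\|(\tilde J_t-\tilde J_0)^\top b\|_F\lesssim n^{-1/4}\|b\|_H+\|b\|$ for all $b$.*

*(b) If $1/m\le\alpha\le1$ and $\|W-\tilde W_t\|_F\le\alpha/\rho$, then $\|J(W)-\tilde J_t\|^2\lesssim\alpha^{2/3}+\rho^2$.*

*(c) Suppose $W-\tilde W_t$ has Frobenius norm at most $1/\rho$ and columns of norm at most $1$. Then $J(W)^\top\bar u_t-U_t$ has Frobenius norm $\lesssim\sigma_t\Lambda$ and columns of norm $\lesssim\sigma_t\rho n^{1/6}$.*

*(d) The mismatch $g_t=y-f(\tilde W_t)-\bar u_t$ satisfies $\|g_0\|_*+\sum_{t<T}\|g_{t+1}-g_t\|_*\lesssim\Lambda$.*

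**Remark.** Parts (a) and (b) give a stability region around $\tilde W_t$. Parts (c) and (d) say that $\tilde W_t$ nearly obeys the gradient descent recursion.

**Proof.** (a) The first claim is Lemma 4(iii). For the second, choose $k$ with $n^{-1/4}/2<\epsilon_k\le n^{-1/4}$. Postpone the first $k$ shifts, giving the path
$$B_{r,1},\dots,B_{r,k},\,V_{r,k+1}(t),\dots,V_{r,q+1}(t).$$
Its shift at level $k$ has norm $\lesssim\rho$, so it is admissible by (1). Lemma 4(ii) for $\Theta^{(k)}$ and Lemma 3(ii) give
$$\frac1m\sum_r\|F_b(\tilde w_r)-F_b(B_{r,k})\|^2\lesssim n^{-1/2}\|b\|_H^2+\|b\|^2 .$$
Use this at times $t$ and $0$.

(b) By Lemmas 3(iii) and 4(ii), for all $\tau'\in\mathcal D$ and all $b$,
$$\frac1m\sum_r\big(b^\top\chi^\sharp_{\tau'}(X^\top\tilde w_r)\big)^2\lesssim(\tau'+\rho^2)\|b\|^2.\tag{9}$$
Put $\Delta_r=\|w_r-\tilde w_r\|$, so that $\frac1m\sum_r\Delta_r^2\le\alpha^2/n$. For a unit vector $b$,
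$$\|(J(W)-\tilde J_t)^\top b\|_F^2\le\frac1m\sum_r\Big(\sum_j|b_j|\,\mathbb 1\{|x_j^\top\tilde w_r|\le\Delta_r\}\Big)^2 .$$
Fix $\tau\in[1/m,1]$. For each neuron with $\Delta_r\le\tau$, round $\Delta_r$ up to an element of $\mathcal D$ and split the indicator by Lemma 3(iii). The $\chi^\flat$ parts contribute $\lesssim\frac nm\sum_r(\Delta_r+1/m)^2$. The $\chi^\sharp$ parts are bounded by (9), applied to $(|b_j|)_j$ and summed over $\tau'\le2\tau$. Together these neurons contribute at most
$$L^C(\alpha^2+\tau+\rho^2).\tag{10}$$
The other neurons form a fraction at most $\alpha^2/(n\tau^2)$, and each has a summand at most $n$. Take $\tau=\alpha^{2/3}$.

(c) By (9), $\frac1m\sum_rN^\sharp(\tilde w_r)\lesssim\sqrt n$. Since $F_{\bar u_t}(\tilde w_r)=\sum_{k\le q+1}(P_{r,k}-P_{r,k-1})$, Lemma 6(i) gives
$$\Big\|F_{\bar u_t}(\tilde w_r)-\sum_{k\le q}v_{r,k}(t)\Big\|^2\lesssim\sigma_t^2\big(\sqrt n+N^\sharp(\tilde w_r)\big).$$
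Let $\tau_r$ be the least element of $\mathcal D$ that is at least $\max\{\Delta_r,n^{-1/2}\}$. By Lemma 6(ii) and (2), column $r$ of $J(W)^\top\bar u_t-U_t$ has squared norm
$$\lesssim\frac{\sigma_t^2}m\Big(n\tau_r+N^\sharp(\tilde w_r)+\min\{n\tau_r\sqrt d,\ (n\tau_r)^{4/3}\}\Big).$$
As $\tau_r\le1$, this is $\lesssim\sigma_t^2\rho^2n^{1/3}$. As $\frac1m\sum_r\tau_r^2\le8/n$, Jensen's inequality bounds the sum over $r$ by $L^C\sigma_t^2\min\{\sqrt{nd},n^{2/3}\}\lesssim\sigma_t^2\Lambda^2$.

(d) First, $g_0=\mathbb Eu_0$, so $\|g_0\|_*^2=\mathcal R$. With $\check J=J[\tilde W_t,\tilde W_{t+1}]$,
$$\frac{g_{t+1}-g_t}\eta=(H-\tilde J_t\tilde J_t^\top)\bar u_t+\tilde J_t(\tilde J_t^\top\bar u_t-U_t)+(\tilde J_t-\check J)U_t .$$
By (a) and (c), the first two terms have $\|\cdot\|_*$ norms $\lesssim\rho\|\bar u_t\|_H$ and $\lesssim\sigma_t\Lambda$.

For the third term, $\|U_t\|_F\lesssim\sigma_t\sqrt n$. Since $\eta\le1/n$, each column of $\eta U_t$ has norm $\lesssim\eta\sigma_t\rho\le2m^{-1/2}$. So (10) covers all neurons with $\tau=L^Cm^{-1/2}$ and $\alpha\lesssim\rho$, giving $\|\tilde J_t-\check J\|^2\lesssim n^{-1/2}$. The third term is therefore $\lesssim\sigma_tn^{1/4}$.

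Sum over $t$, using (6) and $\rho\sqrt n\le n^{1/4}\le\Lambda$. ∎

### 4.7 Piecing the Estimates Together: Global Convergence

**Proof of Theorem 1.** Work on the likely events above. The rest of the argument is deterministic. Put
$$\omega=\min\{\sqrt{\lambda_0}/20,\ 1/(16\sqrt{\eta T})\}.$$
Choose $\alpha=L^{-C}$ small enough, and then $C_0$ large enough, that $\alpha\sqrt{\eta T}\le1/4$ and, by Lemma 7(b),
$$\|J(W)-\tilde J_t\|\le\omega\quad\text{whenever }\|W-\tilde W_t\|_F\le2\alpha/\rho,\ t\le T.\tag{11}$$
Write $J_t=J(W_t)$.

**Step 1: Descent near the reference.** Suppose $\|u_t\|\le\|u_0\|$ and $\|W_t-\tilde W_{t'}\|_F\le\alpha/\rho$ for some $t'\le T$. The next step has length at most $\eta\sqrt n\|u_0\|\lesssim1$, which is below $\alpha/\rho$. So (11) holds along the whole step, and $\hat J=J[W_t,W_{t+1}]$ satisfies $\|\hat J-J_t\|\le2\omega$.

By Lemma 7(a) and (11), $\|J_t^\top b\|_F\ge0.9\|b\|_H$ for all $b$. Since $u_{t+1}=u_t-\eta\hat JJ_t^\top u_t$ and $\eta\|\hat J\|^2\le1$,
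$$\|u_{t+1}\|^2\le\|u_t\|^2-\eta\|J_t^\top u_t\|_F^2+4\eta\omega\|u_t\|\,\|J_t^\top u_t\|_F\le\|u_t\|^2-\frac\eta2\|u_t\|_H^2.\tag{12}$$
Both conclusions of the theorem thus hold for as long as $W_t$ stays near the reference.

**Step 2: Following the reference until time $T$.** Let $E_t=W_t-\tilde W_t$ and $e_t=u_t-\bar u_t$. We claim that for all $t\le T$,
$$\|E_t\|_F\le\alpha/(2\rho)\quad\text{and every column of }E_t\text{ has norm at most }1.\tag{13}$$
This holds at $t=0$. Assume it for all $t<t_1$, where $t_1\le T$. By (12), (6) and Cauchy–Schwarz,
$$\eta\sum_{t<t_1}\|e_t\|_H\lesssim\sqrt n.\tag{14}$$

With $\Xi_t=J_t^\top\bar u_t-U_t$ and $J_t'=J[\tilde W_t,W_t]$,
$$E_{t+1}=E_t+\eta J_t^\top e_t+\eta\,\Xi_t,\qquad e_t=g_t-J_t'E_t .$$
To remove the mismatch, set $Z_t=J_0^\top(J_0J_0^\top)^{-1}g_t$ and $Y_t=E_t-Z_t$. Then
$$Y_{t+1}=Y_t+\eta J_t^\top e_t+R_t,\qquad R_t=\eta\,\Xi_t-(Z_{t+1}-Z_t).$$
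By Lemma 7(a), (c) and (d), $\max_t\|Z_t\|_F\lesssim\Lambda$ and $\sum_{t<t_1}\|R_t\|_F\lesssim\Lambda$. Since $J_0Z_t=g_t$,
$$J_tY_t=-e_t+(J_t-J_t')E_t+(J_0-J_t)Z_t .$$
Using $\eta\|J_t\|^2\le1$, (11) and Lemma 7(a), we obtain for $t<t_1$
$$\begin{aligned}\|Y_t+\eta J_t^\top e_t\|_F^2&\le\|Y_t\|_F^2-\eta\|e_t\|^2+4\eta\omega\|E_t\|_F\|e_t\|+L^C\eta\Lambda\big(n^{-1/4}\|e_t\|_H+\|e_t\|\big)\\&\le\|Y_t\|_F^2-\frac\eta2\|e_t\|^2+A_t,\end{aligned}$$
where
$$A_t=16\eta\omega^2\alpha^2/\rho^2+L^C\eta\big(\Lambda^2+\Lambda n^{-1/4}\|e_t\|_H\big).$$
By (14) and the choice of $\omega$, $\sum_{t<t_1}A_t\le\alpha^2/(16\rho^2)+L^C\Lambda^2$.

Define $\Gamma_t\ge0$ by
$$\Gamma_t^2=\|Y_t\|_F^2+\frac\eta2\sum_{t'<t}\|e_{t'}\|^2+\sum_{t\le t'<t_1}A_{t'} .$$
The preceding estimate and the triangle inequality give $\Gamma_{t+1}\le\Gamma_t+\|R_t\|_F$. Hence, by (1),
$$\Gamma_{t_1}+\|Z_{t_1}\|_F\le\frac\alpha{4\rho}+L^C\Lambda\le\frac\alpha{2\rho}.$$
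This proves the first half of (13) at time $t_1$. It also gives $\eta\sum_{t<t_1}\|e_t\|^2\le\alpha^2/\rho^2$.

Each column of $J_t^\top e_t$ has norm at most $\rho\|e_t\|$. By Lemma 7(c), each column of $E_{t_1}$ therefore has norm at most
$$\rho\,\eta\sum_{t<t_1}\|e_t\|+L^C\rho n^{1/6}\le\alpha\sqrt{\eta T}+L^C\rho n^{1/6}\le1 .$$
This completes the induction.

**Step 3: After time $T$.** By (12), $\|u_T\|\le e^{-2\ell}\|u_0\|\le1/m$. While $W_t$ stays within $\alpha/\rho$ of $\tilde W_T$, Step 1 applies. The distance travelled after time $T$ is then at most
$$\eta\sqrt n\sum_{j\ge0}(1-\eta\lambda_0/4)^j\|u_T\|\le\frac{4\sqrt n}{\lambda_0m}<\frac\alpha{2\rho}.$$
Together with (13) at time $T$, this shows by induction that $W_t$ never leaves that ball. ∎

**Proof of Theorem 2.** Draw $y$ uniformly from $\{\pm1\}^n$ and apply Theorem 1 with failure probability $\delta^2/2$. This changes $L$ by at most a constant factor. Now $\mathcal R=\bar a^2\|\mathbf 1\|_*^2$, which vanishes in case (A).

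For independent signs, Hoeffding's inequality gives $|\sum_ra_r|\le\ell\sqrt m$ except with probability $\delta^2/2$. We condition on such signs. In case (B), the identity
$$b^\top\mathbf 1/\sqrt{2\pi}=\mathbb E\langle w,F_b(w)\rangle\le\sqrt d\,\|b\|_H$$
shows that $\|\mathbf 1\|_*^2\le2\pi d\le2\pi\sqrt{nd_*}$. In case (C), $|b^\top\mathbf 1|\le n^{1/4}\|Xb\|\le2n^{1/4}\|b\|_H$ by Lemma 3(i). So $\mathcal R\lesssim\sqrt{nd_*}$ in all three cases.

The joint failure probability is at most $\delta^2$. Markov's inequality over $y$ gives the statement about labelings, and Lemma 3(i) gives the rate. ∎

## 5 Concluding Remarks and Conjectures

Angular separation alone lets gradient descent fit almost every labeling at subquadratic width. A neuron may travel well beyond distance $n^{-1/2}$, but it stays close to a point whose law is nearly Gaussian. This is enough to preserve the tangent kernel.

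The powers of $L$ have not been optimized, and the method loses polynomial factors in two places. Shifts can be hidden only at scales above $n/m$, which fixes the exponent $3/2$. The remaining error is treated as adversarial, which costs the factor $\sqrt{d_*}$. Neither estimate uses cancellation over time as neurons cross activation boundaries. This suggests two conjectures.

1. *The factor $\sqrt{d_*}$ can be removed from Theorem 1.*
2. *With balanced signs, width $nL^C$ suffices for almost all labelings of every non-degenerate input set.*
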